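\documentclass[aps,prx,reprint,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{The Entropy Cost of Memory-Constrained Pauli Channel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recent protocol (arXiv:2509.07702) learns the eigenvalues of an $n$-qubit Pauli channel with constant quantum memory and polynomially many measurements, treating qubit resets as free. We prove that every such protocol needs exponentially many resets. For accuracy $\varepsilon\le1/4$ and $k\le n$ memory qubits, a protocol must either make $\Omega(2^{n-k}/\varepsilon^2)$ measurements or, in the worst case, export $\Omega(\max\{4^n/8^k,\,n2^{n-k}\}/\varepsilon^2)$ bits of entropy. This holds with adaptive control and an unlimited number of channel queries. For constant memory and $\varepsilon\ge2^{-n}$, a protocol with $O(n^2/\varepsilon^2)$ measurements attains the bound up to a factor $\mathrm{poly}(n)$. For detecting a single nonzero eigenvalue $\lambda\le1/2$ with constant memory and one measurement, the optimal entropy export is $\Theta(4^n/\lambda^2)$. The cost remains exponential for every fixed $\lambda<1$, whereas at $\lambda=1$ one memory qubit suffices without any reset.
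\end{abstract}

\maketitle

\section{Introduction}

A quantum memory can exponentially reduce the number of experiments needed to learn about a physical process~\cite{Huang}. Pauli channels are a standard setting for studying this advantage. They describe device noise after randomized compiling~\cite{Wallman}, and benchmarking experiments measure their eigenvalues~\cite{Flammia}. With $k\le n$ memory qubits, all eigenvalues of an $n$-qubit Pauli channel can be estimated to accuracy $\varepsilon$ from $O(n2^{n-k}/\varepsilon^2)$ measurements, each following one query~\cite{CZSJ}. Without quantum memory, $\Omega(2^n/\varepsilon^2)$ measurements are necessary~\cite{CG,COZHJ}.

Concatenating many queries before each measurement changes this picture. Chen and Gong~\cite{CG} reached $\tilde O(n^2/\varepsilon^2)$ measurements with a memory logarithmic in $n$. Wang, Xiao, Li, Wu, and Chen~\cite{Wang} reduced the memory to $O(1)$ qubits by means of a weakly-driven quantum walk. They list measurement-free resets among their resources and observe that their walk needs them to remove accumulated entropy, but they do not count them. Since each step of a weak drive can produce arbitrarily little entropy, it is natural to ask whether a gentler protocol could keep the advantage with few resets, or with none.

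In this work we show that it cannot. A protocol with constant memory must make $\Omega(2^n/\varepsilon^2)$ measurements or export $\Omega(4^n/\varepsilon^2)$ bits of entropy, for $\varepsilon\le1/4$. A reset exports at most one bit. Without resets, $\Omega(2^{n-k}/\varepsilon^2)$ measurements are necessary for every $k\le n$, so concatenation saves at most a factor $O(n)$ over Ref.~\cite{CZSJ}. We also give protocols showing that the entropy bound is tight for constant memory: up to a constant factor for detecting one eigenvalue of size at most $1/2$, and up to $\mathrm{poly}(n)$ for learning all eigenvalues with $\varepsilon\ge2^{-n}$.

Earlier lower bounds with quantum memory count uses of the channel. They include $\Omega(2^{(n-k)/3})$ for general concatenated protocols~\cite{CG} and $\Omega(2^{n-k})$ in the ancilla-assisted model of Ref.~\cite{Kim}. Fawzi, Oufkir, and Stilck Fran\c{c}a~\cite{Fawzi} count measurements under concatenation with unital processing, but without ancillas and for learning error rates. Entropy arguments also limit noisy circuits that lack fresh qubits~\cite{ABIN}, but there every qubit is noisy, whereas our memory is perfect. We know of no earlier lower bound on resets or entropy for Pauli channel learning.

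A query bound does not imply an entropy bound. Indeed, the spike detection problem behind the query bound of Ref.~\cite{CG} can be solved with one memory qubit, one measurement, and no reset (Theorem~\ref{thm:detect}). Our proof therefore charges each query for the entropy it generates, however small. Its main ingredient is a relative entropy inequality in which the charge depends only on the state under the null hypothesis. This allows us to sum over all $4^n-1$ alternatives.

\section{Problem Description and Computational Resources}

Let $P_a$, $a\in\mathbb F_2^{2n}$, be the Hermitian Pauli operators, with $P_aP_c=(-1)^{\langle a,c\rangle}P_cP_a$. A Pauli channel $\Lambda(X)=\sum_cp_cP_cXP_c$ has eigenvalues $\lambda_a=\sum_cp_c(-1)^{\langle a,c\rangle}$. For $a\ne0$ and $|\lambda|\le1$, define the Pauli channels
\begin{align*}
\Lambda_0(X)&=2^{-n}I\Tr X,\\
\Lambda_{a,\lambda}(X)&=\Lambda_0(X)+2^{-n}\lambda P_a\Tr(P_aX).
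\end{align*}
We first study a test between two hypotheses, for a known $\lambda>0$:
\begin{itemize}
\item \textbf{Null hypothesis ($H_0$):} the channel is $\Lambda_0$.
\item \textbf{Alternative hypothesis ($H_1$):} the channel is $\Lambda_{a,\lambda}$ for some $a\ne0$.
\end{itemize}
Both error probabilities must be at most $1/3$. A protocol has the following resources:
\begin{enumerate}
\item \textbf{Register.} There are $n$ working qubits $W$ and $k\le n$ noiseless memory qubits $A$, in any initial state.
\item \textbf{Concatenated queries.} A round contains any finite number of queries to the channel on $W$. Arbitrary processing channels on $WA$ may be applied before, between, and after them.
\item \textbf{Measurements.} There are $M$ rounds. Each ends with a quantum instrument on $WA$ with finitely many outcomes. The instrument may retain quantum information or prepare a fresh state.
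\item \textbf{Classical control.} Each round may depend on the \emph{record}, which consists of a random seed and all earlier outcomes.
\end{enumerate}

We measure von Neumann entropy $S$ in bits and relative entropy $D$ in nats.

\begin{definition}[Entropy export]
A processing channel that takes the register state $\sigma$, conditioned on the record, to $\sigma'$ exports $S(\sigma)-S(\sigma')$ bits. The export of a protocol on a given Pauli channel is the expected sum of these signed quantities. Entropy removed by the $M$ measurements is not counted.
\end{definition}

A unital channel, such as a unitary gate or dephasing, never lowers entropy. Resetting one qubit lowers it by at most one bit, by subadditivity. We say that a protocol \emph{uses $R$ resets} if its processing consists of unital channels and at most $R$ single-qubit resets. Its export is then at most $R$.

\section{Proof Strategy and Components}

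We follow the relative entropy between the register states under the two hypotheses, as in the amortized approach to channel discrimination~\cite{WBHK}. Throughout this section $0<\lambda<1$. The symbols $\sigma$ and $\rho$ denote states on $WA$ with equal supports, representing the null and alternative hypotheses, respectively. The three lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{Probing Strength and Generated Entropy}

For Hermitian $X$ supported on the support of $\omega\ge0$, the Bogoliubov--Kubo--Mori norm is
\begin{equation*}
\|X\|_\omega^2=\int_0^\infty\Tr\!\left[X(\omega+z)^{-1}X(\omega+z)^{-1}\right]dz.
\end{equation*}
We define the strength with which $\sigma$ probes $P_a$, and the entropy that a null query generates, by
\begin{equation*}
b_a(\sigma)=\|\Tr_W(P_a\sigma)\|_{\sigma_A},\quad
s(\sigma)=S(\Lambda_0\sigma)-S(\sigma).
\end{equation*}
Note that $0\le s(\sigma)\le n+k$.

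\begin{lemma}\label{lem:entropy}
For every $a\ne0$, $b_a(\sigma)^2\le2s(\sigma)$. Moreover,
\begin{equation*}
\sum_{a\ne0}b_a(\sigma)^2\le\frac{2^{n+k+1}}{n+k}\,s(\sigma)\le2^{n+k+1}.
\end{equation*}
\end{lemma}

\subsection{Information Gained in a Single Query}

Fix $a\ne0$. A query leaves the memory marginals unchanged. We therefore separate the relative entropy $d$ held in the memory from the excess $g$ before the query and the excess $h$ after it:
\begin{equation}\label{eq:dgh}
\begin{aligned}
d&=D(\sigma_A\|\rho_A),\\
g&=D(\sigma\|\rho)-d,\\
h&=D(\Lambda_0\sigma\|\Lambda_{a,\lambda}\rho)-d.
\end{aligned}
\end{equation}
All three are nonnegative. The excess contracts, apart from a source term that does not involve $\rho$.

\begin{lemma}\label{lem:query}
We have $h\le\alpha g+\beta\,b_a(\sigma)^2$, where
\begin{equation*}
\alpha=\frac{2\lambda}{1+\lambda}<1,\qquad
\beta=\frac{2\lambda^2}{(1-\lambda^2)^2}.
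\end{equation*}
\end{lemma}

\subsection{The Memory Bottleneck}

To protect the excess from later queries, a protocol must move it into the memory. A single processing channel can do this for only a few values of $a$. Classical memory-limited detection has an analogous bottleneck~\cite{Shamir}.

\begin{lemma}\label{lem:memory}
For every channel $\mathcal C$ on $WA$ there are numbers $v(a)\in[0,1]$, depending only on $\mathcal C$ and $\lambda$, with
\begin{equation*}
\sum_{a\ne0}v(a)\le\frac{8^k-1}{1-\lambda},
\end{equation*}
such that, for all $a\ne0$, $\sigma$, and $\rho$,
\begin{equation*}
D\big(\Tr_W\mathcal C\Lambda_0\sigma\,\big\|\,\Tr_W\mathcal C\Lambda_{a,\lambda}\rho\big)\le d+v(a)h.
\end{equation*}
\end{lemma}

\section{Lower Bound and Tightness Analysis}

Define
\begin{equation*}
K=\min\left\{8^k-1,\ \frac{2^{n+k}}{n+k}\right\}.
\end{equation*}

\begin{theorem}\label{thm:main}
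Let $0<\lambda<1$. Suppose that a protocol with $k$ memory qubits and $M$ measurements distinguishes $H_0$ from $H_1$ and exports at most $E$ bits on $\Lambda_0$. Then
\begin{equation}\label{eq:main}
KE+2^{n+k+1}M\ \ge\ \frac{(1-\lambda)^4}{24\lambda^2}\,4^n.
\end{equation}
This holds even if the candidate $a$ is revealed after the last measurement, before the decision is made.
\end{theorem}

\begin{proof}
The maps $\Lambda_{a,\lambda}-(1-\lambda)\Lambda_0=\lambda\Lambda_{a,1}$ and $(1+\lambda)\Lambda_0-\Lambda_{a,\lambda}=\lambda\Lambda_{a,-1}$ are completely positive. Hence the two hypotheses allow the same records, and the conditional register states always have equal supports.

\emph{One round, one alternative.} Fix the record before a round with $T\ge1$ queries, and fix $a$. Let $\sigma_t,\rho_t$ be the states just before query $t$, and define $d_t,g_t,h_t$ by Eq.~\eqref{eq:dgh}. For $t<T$, data processing and Lemma~\ref{lem:memory} give
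\begin{equation}\label{eq:rec}
d_{t+1}+g_{t+1}\le d_t+h_t,\qquad d_{t+1}\le d_t+v_th_t.
\end{equation}
Define weights in $[0,1]$ backwards in time by
\begin{equation*}
w_T=1,\qquad w_t=v_t+(1-v_t)\alpha w_{t+1},
\end{equation*}
and let $\Phi_t=d_t+w_th_t$. Writing $w=w_{t+1}$, we obtain from Lemma~\ref{lem:query} and Eq.~\eqref{eq:rec}
\begin{align*}
\Phi_{t+1}&\le(1-\alpha w)d_{t+1}+\alpha w(d_{t+1}+g_{t+1})\\
&\qquad+\beta w\,b_a(\sigma_{t+1})^2\\
&\le\Phi_t+\beta w\,b_a(\sigma_{t+1})^2.
\end{align*}
Lemma~\ref{lem:query} also gives $\Phi_1\le D(\sigma_1\|\rho_1)+\beta w_1b_a(\sigma_1)^2$. Since $\Phi_T$ is the full relative entropy after the last query, the round increases the relative entropy by at most
\begin{equation}\label{eq:round}
\beta\sum_{t=1}^Tw_t(a)\,b_a(\sigma_t)^2.
\end{equation}
A round without queries causes no increase.

\emph{Summing over alternatives.} The null states $\sigma_t$ do not depend on $a$. The recursion for the weights gives
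\begin{equation*}
w_t(a)\le\alpha^{T-t}+\sum_{j=t}^{T-1}\alpha^{j-t}v_j(a).
\end{equation*}
Put $\Gamma=[(1-\lambda)(1-\alpha)]^{-1}=(1+\lambda)/(1-\lambda)^2$. Then
\begin{equation*}
\sum_{a\ne0}w_t(a)b_a(\sigma_t)^2\le2^{n+k+1}\alpha^{T-t}+2\Gamma Ks(\sigma_t).
\end{equation*}
When $K=8^k-1$, this follows from the bound on $w_t(a)$ and Lemmas~\ref{lem:entropy} and~\ref{lem:memory}. Otherwise it follows from $w_t(a)\le1$ and Lemma~\ref{lem:entropy}. Since $\sum_t\alpha^{T-t}\le\Gamma$, the sum of Eq.~\eqref{eq:round} over $a$ is at most
\begin{equation}\label{eq:sum}
2\beta\Gamma\Big(2^{n+k}+K\sum_ts(\sigma_t)\Big).
\end{equation}

\emph{Entropy balance.} The entropy generated by the queries of a round is either exported or remains in the register until the measurement. Thus $\sum_ts(\sigma_t)$ is at most $n+k$ plus the export of that round.

\emph{Summing over rounds.} The relative entropy of the joint states of record and register equals that of the records plus the conditional relative entropy of the register, averaged under $H_0$. Measurements do not increase this joint quantity, which starts at zero. Let $Q_0$ and $Q_a$ be the distributions of the final record. Average Eq.~\eqref{eq:sum} under $H_0$ and sum over rounds. Using $K(n+k)\le2^{n+k}$ and $2\beta\Gamma\le4\lambda^2/(1-\lambda)^4$, we find
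\begin{equation*}
\sum_{a\ne0}D(Q_0\|Q_a)\le\frac{4\lambda^2}{(1-\lambda)^4}\big(KE+2^{n+k+1}M\big).
\end{equation*}
A test with both errors at most $1/3$ forces $D(Q_0\|Q_a)\ge(\ln2)/3$. Equation~\eqref{eq:main} follows from $4^n-1\ge\frac34\cdot4^n$ and $(\ln2)/16>1/24$.
\end{proof}

Two constructions show the limits of this bound.

\begin{theorem}\label{thm:detect}
(i) For $0<\lambda\le1$, a protocol with $O(1)$ memory qubits and one measurement distinguishes $H_0$ from $H_1$ and exports $O(4^n/\lambda^2)$ bits under either hypothesis.

(ii) For $\lambda=1$, one memory qubit, one measurement, and unitary processing suffice.
\end{theorem}

The proof is in Appendix~\ref{app:detect}. By part (i) and Theorem~\ref{thm:main}, the optimal export with one measurement and a sufficiently large constant memory is $\Theta(4^n/\lambda^2)$ as $n\to\infty$, uniformly for $\lambda\le1/2$. Part (ii) shows that the restriction $\lambda<1$ is essential. It solves the spike detection problem, for which Ref.~\cite{CG} used two memory qubits and nonunital processing, by interaction-free measurement~\cite{Kwiat}. It takes $O(16^n)$ queries, compared with $\tilde O(4^n)$ in Ref.~\cite{CG}.

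\section{Learning Pauli Channels}

We say that a protocol has \emph{accuracy $\varepsilon$} if, for every Pauli channel and every $a$ separately, its estimate satisfies $|\hat\lambda_a-\lambda_a|\le\varepsilon$ with probability at least $2/3$. This is weaker than the simultaneous guarantee in Refs.~\cite{CG,Wang}, so the following bound covers their task.

\begin{theorem}\label{thm:learn}
Suppose that a protocol with $k$ memory qubits and $M$ measurements has accuracy $\varepsilon<1/2$ and exports at most $E$ bits on $\Lambda_0$. Then
\begin{equation*}
KE+2^{n+k+1}M\ \ge\ \frac{(1-2\varepsilon)^4}{96\,\varepsilon^2}\,4^n.
\end{equation*}
If it uses $R$ resets, the same holds with $R$ in place of $E$.
\end{theorem}

\begin{proof}
For $2\varepsilon<\lambda<1$, comparing $\hat\lambda_a$ with $\lambda/2$ distinguishes $\Lambda_0$ from $\Lambda_{a,\lambda}$. Apply Theorem~\ref{thm:main} and let $\lambda$ decrease to $2\varepsilon$.
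\end{proof}

For $\varepsilon\le1/4$, one of the two terms on the left must be $\Omega(4^n/\varepsilon^2)$, which gives the dichotomy in the abstract. At $k=0$ we have $K=0$, and we recover the ancilla-free bound of Refs.~\cite{CG,COZHJ}.

Without resets we obtain $M=\Omega(2^{n-k}/\varepsilon^2)$. This is optimal up to a constant for our notion of accuracy. The protocol of Ref.~\cite{CZSJ} has $2^{n-k}+1$ single-query settings, and each eigenvalue is the mean of a $\pm1$ outcome in at least one of them. Repeating each setting $O(1/\varepsilon^2)$ times therefore suffices.

The reset bound also applies to weak noise. Suppose that the channel is promised to equal $(1-r)\mathcal N+r\Lambda$, where $\mathcal N$ is a known Pauli channel, $r\in[4\varepsilon,1]$ is known, and $\Lambda$ is an unknown Pauli channel. A query can be simulated by using the seed to apply either $\Lambda$ or the unital map $\mathcal N$. This learns $\Lambda$ to accuracy $\varepsilon/r$ with no additional resets, so
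\begin{equation*}
KR+2^{n+k+1}M=\Omega(r^24^n/\varepsilon^2).
\end{equation*}
Taking $\mathcal N$ to be the identity and $r=4\varepsilon$ gives an exponential bound for channels arbitrarily close to noiseless.

Finally, the reset bound can be nearly attained in the constant-memory regime of Ref.~\cite{Wang}.

\begin{theorem}\label{thm:upper}
For $2^{-n}\le\varepsilon\le1/2$, there is a protocol with $O(1)$ memory qubits, $O(n^2/\varepsilon^2)$ measurements, and $\mathrm{poly}(n)\,4^n/\varepsilon^2$ resets that estimates all eigenvalues simultaneously to within $\varepsilon$ with probability at least $2/3$.
\end{theorem}

The construction, in Appendix~\ref{app:learn}, combines the weakly-driven walk~\cite{Wang} with the online learning strategy of Ref.~\cite{CG}. For comparison, one pass of the algorithm of Ref.~\cite{Wang} over all eigenvalues prepares $O(4^nn\log^2n/\varepsilon^4)$ fresh sample qubits.

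\section{Discussion and Outlook}

The exponential saving in measurements in Refs.~\cite{CG,Wang} requires exponential dissipation. At constant memory and accuracy, avoiding about $2^n$ measurements costs about $4^n$ bits of exported entropy. Weaker driving, longer concatenation, and perfect memory coherence cannot lower this cost. If the processing is implemented with a thermal bath at temperature $T$, Landauer's principle~\cite{Landauer} turns an export of $E$ bits into at least $Ek_BT\ln2$ of heat.

Three quantitative questions remain open. We do not know the optimal dependence of the entropy bound on a growing $k$. The bounds for learning all eigenvalues differ by a factor $\mathrm{poly}(n)$. We also have not determined how fast the cost vanishes as $\lambda\to1$, and the exponent in $(1-\lambda)^4$ may not be optimal.

\appendix

\section{Derivation of the Information Inequalities}\label{app:lemmas}

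We use joint convexity and data processing of the relative entropy.

\subsection{Proof of Lemma~\ref{lem:entropy}}

We first derive a comparison due to Gao and Rouz\'e~\cite{Gao}, in the form we need. If two states satisfy $\sigma\le L\omega$ with $L>1$, then
\begin{equation}\label{eq:GR}
\|\sigma-\omega\|_\omega^2\le\frac{2(L-1)}{\ln L}D(\sigma\|\omega).
\end{equation}
Let $X=\sigma-\omega$ and $\omega_t=\omega+tX\le(1-t+tL)\omega$. The quantity $\|X\|_\omega^2$ is decreasing in $\omega$, since the inverse is operator decreasing. It is also homogeneous of degree $-1$ in $\omega$. Taylor's formula for $t\mapsto D(\omega_t\|\omega)$ therefore gives
\begin{align*}
D(\sigma\|\omega)&=\int_0^1(1-t)\|X\|_{\omega_t}^2\,dt\\
&\ge\|X\|_\omega^2\int_0^1\frac{1-t}{1-t+tL}\,dt.
\end{align*}
Both $1-t$ and $(1-t+tL)^{-1}$ decrease in $t$. By Chebyshev's integral inequality, the last integral is at least $\frac12\cdot\frac{\ln L}{L-1}$. This proves Eq.~\eqref{eq:GR}.

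Now take $\omega=\Lambda_0\sigma=2^{-n}I\otimes\sigma_A$, so that $D(\sigma\|\omega)=s(\sigma)\ln2$. Expanding in Pauli operators on $W$ gives
\begin{equation*}
\|\sigma-\omega\|_\omega^2=\sum_{a\ne0}b_a^2,\qquad
\|\Lambda_{a,1}\sigma-\omega\|_\omega^2=b_a^2.
\end{equation*}
A pure state $\psi$ has Schmidt rank $\bra\psi I\otimes\psi_A^{-1}\ket\psi\le2^k$, so $\psi\le2^kI\otimes\psi_A$. By linearity, $\sigma\le2^{n+k}\omega$. Equation~\eqref{eq:GR} with $L=2^{n+k}$ gives the bound on the sum.

For a single $a$, we have $\Lambda_{a,1}\sigma\le2\omega$. Also $D(\Lambda_{a,1}\sigma\|\omega)\le D(\sigma\|\omega)$, because $\Lambda_{a,1}$ fixes $\omega$. Equation~\eqref{eq:GR} with $L=2$ gives $b_a^2\le2s(\sigma)$. \qed

\subsection{Proof of Lemma~\ref{lem:query}}

Restrict $A$ to the common support of $\sigma_A$ and $\rho_A$. Put $\tau_\sigma=\Tr_W(P_a\sigma)$ and $\tau_\rho=\Tr_W(P_a\rho)$, so that $\pm\tau_\sigma\le\sigma_A$ and $\pm\tau_\rho\le\rho_A$. The function
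\begin{equation*}
G(y,x)=D(\Lambda_{a,y}\sigma\|\Lambda_{a,x}\rho)
\end{equation*}
is jointly convex on $[-1,1]^2$ and smooth in the interior. Both states are block diagonal in the two eigenspaces of $P_a$, which gives
\begin{equation}\label{eq:G}
G(y,x)=d+f(y)+H(x)-y\kappa(x),
\end{equation}
where
\begin{align*}
f(y)&=\tfrac12\sum_\pm\Tr[(\sigma_A\pm y\tau_\sigma)\ln(\sigma_A\pm y\tau_\sigma)]\\
&\qquad-\Tr[\sigma_A\ln\sigma_A],\\
H(x)&=\tfrac12\sum_\pm\Tr\sigma_A[\ln\rho_A-\ln(\rho_A\pm x\tau_\rho)],\\
\kappa(x)&=\tfrac12\Tr\tau_\sigma[\ln(\rho_A+x\tau_\rho)-\ln(\rho_A-x\tau_\rho)].
\end{align*}
Here $H(\lambda)=h$ and $f''(0)=b^2$, with $b=b_a(\sigma)$. Also $f\ge0$, since $f$ is even and convex with $f(0)=0$.

Set $N_z=(\rho_A+z)^{-1/2}$ and $T_z=N_z\tau_\rho N_z$, so that $\|T_z\|\le1$ and
\begin{equation*}
(\rho_A+x\tau_\rho+z)^{-1}=N_z(1+xT_z)^{-1}N_z.
\end{equation*}
The integral representation of the logarithm yields, for $|x|<1$,
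\begin{equation*}
H(x)=\sum_{j\ge1}m_jx^{2j},\quad
m_j=\int_0^\infty\!\Tr[\sigma_AN_zT_z^{2j}N_z]\,dz.
\end{equation*}
Since $m_1\ge m_2\ge\dots\ge0$, comparison of coefficients gives, for $0\le u\le1$,
\begin{equation}\label{eq:H}
H(u\lambda)\le u^2h,\qquad \lambda H'(\lambda)\le\frac{2h}{1-\lambda^2}.
\end{equation}
The second inequality uses $jm_j\le m_1+\dots+m_j$.

The Hessian of $G$ at $(0,x)$ is positive semidefinite, so $\kappa'(x)^2\le b^2H''(x)$. Since $\kappa(0)=H'(0)=0$, the Cauchy--Schwarz inequality gives
\begin{equation*}
\kappa(\lambda)^2\le\lambda\int_0^\lambda\kappa'(x)^2dx\le b^2\lambda H'(\lambda)\le\frac{2b^2h}{1-\lambda^2}.
\end{equation*}
Convexity and data processing give
\begin{equation*}
G(\lambda,\lambda)\le(1-\lambda)d+\lambda G(1,1)\le d+\lambda g.
\end{equation*}
Inserting Eq.~\eqref{eq:G} and dropping $f(\lambda)$, we obtain
\begin{align*}
h&\le\lambda g+\lambda b\sqrt{\frac{2h}{1-\lambda^2}}\\
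&\le\lambda g+\frac{1-\lambda}{2}h+\frac{\lambda^2b^2}{(1-\lambda)(1-\lambda^2)}.
\end{align*}
Rearranging proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:memory}}

\emph{A variational formula.} For states $\pi,\pi'$ with equal supports and $z>0$, let
\begin{equation*}
F_z(\pi,\pi')=\min_Y\big\{\Tr\pi(1-Y)(1-Y)^\dagger+z\Tr\pi'Y^\dagger Y\big\},
\end{equation*}
where $Y$ ranges over all operators. Write $\pi=\sum_ip_i\ket i\!\bra i$ and $\pi'=\sum_jq_j\ket{j'}\!\bra{j'}$. Minimizing over each entry $\bra iY\ket{j'}$ gives
\begin{equation*}
F_z=\sum_{p_i,q_j>0}|\langle i|j'\rangle|^2\frac{zp_iq_j}{p_i+zq_j}.
\end{equation*}
Termwise integration then yields Kosaki's formula~\cite{Kosaki},
\begin{equation}\label{eq:Kosaki}
D(\pi\|\pi')=\int_0^\infty\Big(\frac1{1+z}-\frac{F_z(\pi,\pi')}{z}\Big)dz.
\end{equation}

\emph{The numbers $v(a)$.} Let $V$ be a Stinespring isometry of $\mathcal C$, and let $\ket\Omega$ be the standard maximally entangled state of $W$ and a copy $W'$. Let $X_a=P_a^{\mathsf T}$ act on $W'$. Define maps on $A$ by
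\begin{equation*}
V_0\ket\phi=V(\ket\Omega\otimes\ket\phi),\qquad V_a=X_aV_0.
\end{equation*}
Then $V_a^\dagger V_c=\delta_{ac}I$, so these are isometries with orthogonal ranges. For operators $\mu$ and $Y$ on the input and output memory, respectively,
\begin{equation}\label{eq:dual}
\Tr[Y\mathcal C(2^{-n}P_a\otimes\mu)]=\Tr[\mu V_0^\dagger X_aYV_0].
\end{equation}
Let $\Pi$ project onto the span of all vectors $YV_0\ket\phi$. Its rank is at most $4^k\cdot2^k$. Put $\eta_a=\|\Pi V_a\|^2$. Then
\begin{equation*}
\sum_a\eta_a\le\sum_a\Tr[\Pi V_aV_a^\dagger]\le8^k,\qquad\eta_0=1.
\end{equation*}
Hence $v(a)=\min\{1,\eta_a/(1-\lambda)\}$ satisfies the stated bound on the sum.

\emph{The inequality.} If $v(a)=1$, the claim is data processing. Assume $v(a)<1$ and set $u=\sqrt{v(a)}$. Let $\sigma',\rho'$ be the two output memory states. For any $Y$, define
\begin{equation*}
Z_0=V_0^\dagger YV_0,\quad Z_a=V_a^\dagger YV_0,\quad B=YV_0-V_0Z_0.
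\end{equation*}
We have $V_0^\dagger B=0$ and $Z_a=V_a^\dagger\Pi B$, so
\begin{equation}\label{eq:B}
Z_a^\dagger Z_a\le\eta_aB^\dagger B=u^2(1-\lambda)B^\dagger B.
\end{equation}
Set $Z=I\otimes Z_0+P_a\otimes Z_a/u$. If $u=0$, then $Z_a=0$ and we omit the second term. Since $X_a$ commutes with $Y$, Eq.~\eqref{eq:dual} gives
\begin{align*}
\Tr\rho'Y^\dagger Y&=\Tr\rho_AZ_0^\dagger Z_0+\lambda\Tr\tau_\rho(Z_0^\dagger Z_a+Z_a^\dagger Z_0)\\
&\quad+\Tr\rho_AB^\dagger B+\lambda\Tr\tau_\rho B^\dagger X_aB.
\end{align*}
The second line is at least $(1-\lambda)\Tr\rho_AB^\dagger B$, because
\begin{equation*}
\sum_\pm\Tr[(\rho_A\pm\tau_\rho)B^\dagger(1\pm X_a)B]\ge0.
\end{equation*}
Together with Eq.~\eqref{eq:B}, this shows
\begin{equation*}
\Tr\rho'Y^\dagger Y\ge\Tr[(\Lambda_{a,u\lambda}\rho)Z^\dagger Z].
\end{equation*}

Apply the same decomposition to $(1-Y)^\dagger$. This replaces $Z_0$ by $(1-Z_0)^\dagger$ and $Z_a$ by $-Z_a^\dagger$. Under the null hypothesis there are no $\tau$ terms, and Eq.~\eqref{eq:B} gives
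\begin{equation*}
\Tr\sigma'(1-Y)(1-Y)^\dagger\ge\Tr[(\Lambda_0\sigma)(1-Z)(1-Z)^\dagger].
\end{equation*}
Thus $F_z(\sigma',\rho')\ge F_z(\Lambda_0\sigma,\Lambda_{a,u\lambda}\rho)$ for all $z$. Equations~\eqref{eq:Kosaki} and~\eqref{eq:H} now give $D(\sigma'\|\rho')\le d+H(u\lambda)\le d+v(a)h$. \qed

\section{Technical Details of the Protocols}

\subsection{A Weakly-Driven Test}\label{app:test}

Place a query between two controlled-$P_a$ gates whose control is a memory qubit. An error $P_c$ then acts as $P_c\otimes Z^{\langle a,c\rangle}$, where $Z$ now denotes the Pauli operator on the control. The off-diagonal entries of the control are multiplied by $\lambda_a$, whatever the state of $W$. If the control starts in $\ket+$, it acquires a sign $\xi=\pm1$ with mean $\lambda_a$. Each independent sample $\xi$ therefore costs one query and one reset.

\begin{lemma}\label{lem:test}
For $|\nu|\le1$, $0<r\le2$, and $0<\delta\le1/10$, there is a measurement-free test $\mathsf T(a,\nu,r,\delta)$ with $O(1)$ memory qubits and $O(r^{-2}\log^4(1/\delta))$ queries and resets. Its output bit is $1$ with probability at least $1-\delta$ if $|\lambda_a-\nu|\le r/300$, and at most $\delta$ if $|\lambda_a-\nu|\ge r$.
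\end{lemma}

\begin{proof}
We use sample-driven rotations~\cite{AD,Wang}, with a varying number of steps as in Ref.~\cite{Wang}. Let $\theta=r/300$ and $N=\lceil20/(r\theta)\rceil$. Use the seed to choose $j$ uniformly from $\{0,\dots,N-1\}$. Start a pointer in $\ket0$ and apply $R_y(\theta(\xi-\nu))$ for each of $j$ fresh samples. The pointer's final population in $\ket0$, which we call the passing probability, is
\begin{equation*}
\frac12+\frac1{2N}\operatorname{Re}\sum_{j=0}^{N-1}\zeta^j,\qquad\zeta=\mathbb E\,e^{i\theta(\xi-\nu)}.
\end{equation*}
Here $|\zeta|\le1$ and $|\zeta-1-i\theta(\lambda_a-\nu)|\le2\theta^2$. If $|\lambda_a-\nu|\le\theta$, then $|1-\zeta^j|\le3j\theta^2\le1/5$, so the passing probability is at least $0.9$. If $|\lambda_a-\nu|\ge r$, then $|1-\zeta|\ge\theta r/2$. The geometric sum then has modulus at most $N/5$, so the passing probability is at most $0.6$.

We amplify by series and parallel composition~\cite{MS}. Let $J=\lceil\log_2(1/\delta)\rceil$, and let $\ell$ be the least integer with $(2/3)^\ell\ln(J/\delta)\le1/4$. Put $m=\lceil0.9^{-\ell}\ln(J/\delta)\rceil$. Take an AND of $\ell$ independent trials, an OR of $m$ such ANDs, and an AND of $J$ such ORs. The error is at most $Je^{-m\,0.9^\ell}\le\delta$ in the first case and $(m\,0.6^\ell)^J\le2^{-J}\le\delta$ in the second. The number of trials is $Jm\ell=O(\log^4(1/\delta))$.

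The formula needs one accumulator bit per level. To update an accumulator, compute its new value reversibly into a scratch qubit, swap the two, and reset the scratch qubit and the consumed input. This costs $O(1)$ resets and keeps the accumulators diagonal.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:detect}}\label{app:detect}

(i) Start with $W$ maximally mixed and $A$ pure. For each $a\ne0$, set a flag to $1$. For $j=1,\dots,n+1$, replace the flag by its AND with $\mathsf T(a,\lambda,\lambda,10^{-j})$. Accumulate the OR of the final flags in one more qubit, and measure it at the end. The probability of missing a spike is at most $\sum_j10^{-j}\le1/9$. The probability of a false alarm is at most $4^n10^{-(n+1)}<1/10$.

To save entropy, condition all controlled-$P_a$ gates on the flag being $1$. This does not change the output. After each query and its surrounding pair of gates, $W$ is again maximally mixed and uncorrelated with $A$. The combined operation dephases one memory qubit in the branch where the classical flag is $1$, and does nothing in the other branch. It therefore generates at most $\Pr[\text{flag}=1]$ bits.

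If $\lambda_a=0$, this probability is at most $10^{-(j-1)}$ during stage $j$. The expected entropy generated for this $a$ is at most
\begin{equation*}
\sum_{j\ge1}10^{-(j-1)}O(j^4/\lambda^2)=O(1/\lambda^2).
\end{equation*}
A spike, if present, contributes $O(n^5/\lambda^2)$. The register entropy before the measurement is at least its initial value $n$. Hence the export is at most the total entropy generated by the queries, which is $O(4^n/\lambda^2)$.

(ii) Start the single memory qubit in $\ket0$ and let $N=8\cdot4^n$. For each $a\ne0$, repeat the following $N$ times: apply $R_y(\pi/N)$, then make a query between controlled-$P_a$ gates. The Bloch vector begins and ends each such block on the $z$ axis. The block multiplies it by $\cos^N(\pi/N)$ if $\lambda_a=0$, and by $-1$ if $\lambda_a=1$. The final vector has length at least $1-4^n\pi^2/(2N)$. It points up under $H_0$ and down under $H_1$, so one measurement errs with probability at most $\pi^2/32<1/3$. \qed

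\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:learn}

\emph{Scans.} Put $\gamma=\varepsilon/(4n+2)$. A scan takes a list of triples $(a,\varsigma,t)$ with $\varsigma=\pm1$ and $t\ge-1$. It must answer yes if $\varsigma\lambda_a\ge t+\gamma$ for some triple, and no if $\varsigma\lambda_a\le t$ for all triples.

For each triple and each $r=\gamma(301/300)^i$ with integer $i\ge0$ and $t+r\le1$, run $\mathsf T(a,\varsigma(t+r),r,\delta)$. Measure the OR of all these tests once. If $\varsigma\lambda_a-t\ge\gamma$, the largest such $r$ not exceeding $\varsigma\lambda_a-t$ meets the first condition of Lemma~\ref{lem:test}. If $\varsigma\lambda_a\le t$, every $r$ meets the second. Since $\varepsilon\ge2^{-n}$, each triple needs $O(n)$ tests. We first assume that no test errs.

\emph{The learner.} Maintain a classical distribution $q$ on Pauli errors, initially uniform, with eigenvalues $\hat\lambda_a$. Place the labels $a$ at the leaves of a complete binary tree of depth $2n$. Set $t_j=\varepsilon-(j+1)\gamma$, so that $t_{2n}=\varepsilon/2$. Starting from the root, process a node at depth $j$ as follows.
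\begin{enumerate}
\item Scan the triples $(a,\varsigma,\varsigma\hat\lambda_a+t_j)$ for both signs and all labels $a$ below the node.
\item If the answer is no, output the current $\hat\lambda_a$ for these labels.
\item If the answer is yes at an internal node, process its two children in turn.
\item If the answer is yes at a leaf $a$, scan $(a,+1,\hat\lambda_a)$ to find the sign $\varsigma$ of $\lambda_a-\hat\lambda_a$. Multiply each $q_c$ by $\exp[\varsigma\varepsilon(-1)^{\langle a,c\rangle}/2]$, normalize, and process the leaf again.
\end{enumerate}

\emph{Correctness and cost.} Every output has error less than $t_j+\gamma\le\varepsilon$. In step 4 we have $|\lambda_a-\hat\lambda_a|>\varepsilon/2\ge\gamma$, so the sign is found correctly. By Hoeffding's lemma, the update changes $D(p\|q)$ by at most
\begin{equation*}
-\frac\varepsilon2|\lambda_a-\hat\lambda_a|+\frac{\varepsilon^2}8\le-\frac{\varepsilon^2}8.
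\end{equation*}
Initially $D(p\|q)\le2n\ln2$, so the number of updates is $U\le12n/\varepsilon^2$.

If an internal node at depth $j$ answers yes, some label below it deviates by more than $t_j=t_{j+1}+\gamma$. The child containing that label also answers yes, unless an update has occurred in the meantime. By induction, every node that answers yes has an update in its subtree. At most $2nU$ internal nodes therefore answer yes, and the number of measurements is at most $1+4nU+2U=O(n^2/\varepsilon^2)$.

Apart from step 4, each node is scanned at most once. The total number of triples is thus at most $2(2n+1)4^n+3U=O(n4^n)$. Choose $\delta=2^{-Cn}$ with $C$ a sufficiently large constant. A union bound shows that, with probability at least $2/3$, no test errs. Each triple then costs $\mathrm{poly}(n)/\varepsilon^2$ resets. Aborting whenever these counts are exceeded makes the resource bounds hold in every run. \qed

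\begin{thebibliography}{99}
\bibitem{Huang} H.-Y. Huang \emph{et al.}, Quantum advantage in learning from experiments, Science \textbf{376}, 1182 (2022).
\bibitem{Wallman} J. J. Wallman and J. Emerson, Noise tailoring for scalable quantum computation via randomized compiling, Phys. Rev. A \textbf{94}, 052325 (2016).
\bibitem{Flammia} S. T. Flammia and J. J. Wallman, Efficient estimation of Pauli channels, ACM Trans. Quantum Comput. \textbf{1}, 3 (2020).
\bibitem{CZSJ} S. Chen, S. Zhou, A. Seif, and L. Jiang, Quantum advantages for Pauli channel estimation, Phys. Rev. A \textbf{105}, 032435 (2022).
\bibitem{CG} S. Chen and W. Gong, Efficient Pauli channel estimation with logarithmic quantum memory, PRX Quantum \textbf{6}, 020323 (2025).
\bibitem{COZHJ} S. Chen, C. Oh, S. Zhou, H.-Y. Huang, and L. Jiang, Tight bounds on Pauli channel learning without entanglement, Phys. Rev. Lett. \textbf{132}, 180805 (2024).
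\bibitem{Wang} Y.-Z. Wang, Y.-R. Xiao, M.-Y. Li, S. Wu, and Z.-B. Chen, Weakly-driven quantum walks for memory-constrained Pauli channel learning, arXiv:2509.07702.
\bibitem{Kim} M. Kim and C. Oh, On the fundamental resource for exponential advantage in quantum channel learning, arXiv:2507.11089.
\bibitem{Fawzi} O. Fawzi, A. Oufkir, and D. Stilck Fran\c{c}a, Lower bounds on learning Pauli channels with individual measurements, arXiv:2301.09192.
\bibitem{ABIN} D. Aharonov, M. Ben-Or, R. Impagliazzo, and N. Nisan, Limitations of noisy reversible computation, arXiv:quant-ph/9611028.
\bibitem{WBHK} M. M. Wilde, M. Berta, C. Hirche, and E. Kaur, Amortized channel divergence for asymptotic quantum channel discrimination, Lett. Math. Phys. \textbf{110}, 2277 (2020).
\bibitem{Shamir} O. Shamir, Fundamental limits of online and distributed algorithms for statistical learning and estimation, Adv. Neural Inf. Process. Syst. \textbf{27} (2014).
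\bibitem{Kwiat} P. Kwiat, H. Weinfurter, T. Herzog, A. Zeilinger, and M. A. Kasevich, Interaction-free measurement, Phys. Rev. Lett. \textbf{74}, 4763 (1995).
\bibitem{Landauer} R. Landauer, Irreversibility and heat generation in the computing process, IBM J. Res. Dev. \textbf{5}, 183 (1961).
\bibitem{Gao} L. Gao and C. Rouz\'e, Complete entropic inequalities for quantum Markov chains, Arch. Ration. Mech. Anal. \textbf{245}, 183 (2022).
\bibitem{Kosaki} H. Kosaki, Relative entropy of states: a variational expression, J. Operator Theory \textbf{16}, 335 (1986).
\bibitem{AD} S. Aaronson and A. Drucker, Advice coins for classical and quantum computation, arXiv:1101.5355.
\bibitem{MS} E. F. Moore and C. E. Shannon, Reliable circuits using less reliable relays, J. Franklin Inst. \textbf{262}, 191 (1956).
\end{thebibliography}

\end{document}
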